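# Data-Independent Pruning of Transformers: The Optimal Size of a Coreset of Attention Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruning guarantee is data-independent if it holds for every input. Mussay et al. proved such guarantees for neurons and filters and left transformers open. We determine the trade-off between size and error for attention. Let $B$ bound the attention logits and let $N\le\infty$ bound the sequence length. Every multi-head softmax attention layer can be pruned to $\tilde O(B^2\min\{N,e^B\}/\varepsilon^2)$ heads with error $\varepsilon$ on all sequences, whatever its number of heads and embedding dimension. This is optimal up to logarithmic factors, and it yields a coreset of a full transformer.

The factor $e^B$ cannot be avoided by retraining the heads, or by any other way of encoding the layer. On a fixed input distribution, in contrast, $1/\varepsilon^2$ heads suffice. For attention, data independence therefore has an exponential price.

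**Index Terms:** Model Compression; Structured Pruning; Transformer; Coreset

## I. Introduction

Structured pruning shrinks a trained network by deleting whole units. The units are usually chosen on a calibration set, and nothing is promised for inputs unlike that set. Mussay, Feldman, Zhou, Braverman and Osadchy [1] showed that dense and convolutional layers can be pruned without data. They treated the units as the points of a coreset and the input as the query, and bounded the error on every input in a ball. They closed with two problems: a coreset for a whole network, and coresets for transformers.

The unit of an attention layer is a head, and this creates two difficulties. The query is now a sequence, so the VC-dimension on which the bounds of [1] depend grows with its length. Also, every head divides by its own softmax normalizer, which ranges over an exponentially large interval.

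The following theorem gives the answer. Definitions are in Section III-A. In particular, $r$ bounds the rank of a head, and error is measured relative to the total weight of the heads.

**Theorem 1.** *Let $B\ge1$, $N\in\{2,3,\dots,\infty\}$, $0<\varepsilon\le1/48$, and*
$$M=\frac{B^2\min\{N,e^B\}}{\varepsilon^2}.$$
*Every attention layer has an $\varepsilon$-coreset of $O(M\log^4(Mr))$ heads. There is a layer with $r=1$ for which every $\varepsilon$-coreset has $\Omega(M/\log^2M)$ heads.*

The theorem and its companions establish the following.

**Any sequence length:** One set of heads, sampled once and without data, serves sequences of all lengths (Theorem 7). The construction extends to a full transformer, and the factor $e^B$ does not compound across layers (Corollary 8).

**A threshold near $e^B$ heads:** Below the threshold there are layers for which no method beats plain deletion of heads by more than a constant factor. This holds even if the remaining heads get arbitrary new real weights (Theorem 4).

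**No better compression format:** Any encoding that is accurate on all sequences needs $e^B\varepsilon^{-2+o(1)}/B$ bits, already in dimension $O(B^2)$ (Theorem 10). Thus quantization, factorization and distillation cannot substantially improve on sampling in the worst case.

**The price of data independence:** For any fixed distribution of inputs, $\lceil1/\varepsilon^2\rceil$ heads give root-mean-square error $\varepsilon$. For ReLU neurons, $O(1/\varepsilon^2)$ units suffice even in the worst case. For heads, the worst case costs a further factor $e^{B+O(\log B)}$, up to logarithms in $r/\varepsilon$.

## II. Related Work

### A. Pruning Neurons vs. Pruning Heads

Sampling units in proportion to their weight goes back to Maurey and Barron [2]. Dimension-free uniform bounds for one ReLU layer appear in [3]. The coreset approach of [1] was continued in [4], and width-independent compression of deep perceptrons with analytic activations was proved in [5]. In all of these works the input is a single vector.

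Many attention heads can be removed with little loss on a given task [6], [7]. Those methods select heads using data and give no worst-case guarantee.

### B. Coresets of Tokens vs. Coresets of Heads

The closest work compresses the key-value cache [8]–[10]. Liberty, Andoni and Kleiner [9] showed that $\sqrt d\,e^{B+o(B)}/\varepsilon$ tokens of a *given* context preserve attention for all queries of norm at most $B$. They proved a nearly matching lower bound, and Cohen [10] sharpened the upper bound and made it constructive.

These coresets are chosen after the context is known, and they leave the model unchanged. A coreset of heads must be chosen before the context and must work for all contexts. The scale $e^B$ appears in both problems, but Theorem 10 shows that the rate $\mathrm{poly}(d)/\varepsilon$ is not available for heads. Our lower bounds share with [9] the use of many well-separated keys.

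### C. Other Bounds for Attention

The generalization bounds in [11], [12] depend weakly or not at all on sequence length. They fix a sample of inputs and take a supremum over weights, whereas we fix a sample of heads and take a supremum over inputs. The lower bounds in [13], [14] concern the size of attention layers that solve specific tasks.

### D. Techniques

We borrow sensitivity sampling from [15]. The total sensitivity below is Shtarkov's normalizer [16] for the attention distributions, and we bound it with Minty's change of variables [17]. Lemma 6 is the mistake bound of [18] written as a covering number. Theorem 4 uses the kernel argument against deterministic linear sketches, as in [19]. The use of the middle Fourier level in Theorem 10 follows Li, Wang and Woodruff [20].

## III. Method

Section III-A fixes notation and Section III-B presents the algorithm. Section III-C shows what is impossible and then analyzes the algorithm. Section III-D passes from one layer to a network.

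### A. Background

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Matrix norms are operator norms, and $c$ denotes a positive absolute constant that may change from line to line. Throughout, $B\ge1$.

**Definition 2 (Attention layer).** An *input* is a pair $\xi=(x,Y)$ with $x\in\mathbb B$ and $Y=(y_1,\dots,y_n)\in\mathbb B^n$, where $n\le N$ is finite. A *head* $h$ is a pair of $d\times d$ matrices of rank at most $r$, with $\|A_h\|\le B$ and $\|V_h\|\le1$. Its attention distribution and its output are
$$p_h(j)=\frac{e^{\langle A_hx,y_j\rangle}}{\sum_l e^{\langle A_hx,y_l\rangle}},\qquad f_h(\xi)=\sum_jp_h(j)V_hy_j .$$
An *attention layer* is $F=\sum_{h=1}^Hw_hf_h$ with $w_h\ge0$. Its *total weight* is $W=\sum_hw_h$.

Here $A_h$ is the query-key product, including the temperature, and $w_hV_h$ is the output-value product.

In self-attention, $x$ is one of the $y_j$. Our upper bounds do not need this, and the inputs in Theorems 4 and 9 satisfy it. For $N=\infty$ it makes no difference, since repeating $Y$ many times and appending $x$ changes the output arbitrarily little.

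**Definition 3 (Coreset, total sensitivity).** An *$\varepsilon$-coreset* of size $m$ is a vector $u\in\mathbb R^H$ with $m$ nonzero entries such that
$$\Big\|F(\xi)-\sum_hu_hf_h(\xi)\Big\|\le\varepsilon W\quad\text{for every input }\xi .$$
The *total sensitivity* of the layer is
$$\tau=\sup_\xi\sum_j\max_hp_h(j).$$

For $T\subset\mathbb R^m$, let $\omega(T)=\mathbb E\sup_{t\in T}\langle\gamma,t\rangle$ with $\gamma$ standard Gaussian. Let $\mathcal N(T,\eta)$ be the least number of Euclidean balls of radius $\eta$ that cover $T$. We use four standard facts [21, Ch. 2, 4, 5].

* **(G1)** (Sudakov–Fernique.) If $\Psi$ is $L$-Lipschitz on $T$, then $\omega(\Psi(T))\le L\,\omega(T)$.
* **(G2)** (Gaussian concentration.) If $T_1,\dots,T_K$ lie in the ball of radius $\rho$ about the origin, then $\omega(\bigcup_kT_k)\le\max_k\omega(T_k)+\rho\sqrt{2\log K}$.
* **(G3)** (Dudley.) If $T$ lies in the unit ball of $\mathbb R^m$, then $\omega(T)\le c+c\int_{1/\sqrt m}^1\sqrt{\log\mathcal N(T,\eta)}\,d\eta$.
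* **(G4)** (Symmetrization and bounded differences.) Let the $f_h$ be maps into $\mathbb B$, let $h_1,\dots,h_m$ be i.i.d., and put
$$\mathcal F=\big\{(\langle z,f_{h_i}(\xi)\rangle)_{i\le m}:\ z\in\mathbb B,\ \xi\text{ an input}\big\}.$$
If always $\omega(\mathcal F)\le\omega_0$, then with probability at least $1-\delta$,
$$\sup_\xi\Big\|\frac1m\sum_if_{h_i}(\xi)-\mathbb Ef_{h_1}(\xi)\Big\|\le\frac{\sqrt{2\pi}\,\omega_0}m+\sqrt{\frac{2\log(1/\delta)}m}.$$

### B. Data-Independent Coreset for Head Pruning

The construction is the importance sampling of [1], [2], applied to heads.

> **Algorithm 1:** Head-Coreset$(F,m)$
>
> **Input:** An attention layer $F=\sum_hw_hf_h$ and an integer $m\ge1$.
>
> **Output:** A vector $u$ with at most $m$ nonzero entries.
>
> 1. Set $u:=0$.
> 2. Repeat $m$ times: draw $h$ with probability $w_h/W$ and set $u_h:=u_h+W/m$.
> 3. Return $u$.

For each fixed input, the mean squared error is at most $W^2/m$. Averaging over a distribution of inputs gives the bound of $\lceil1/\varepsilon^2\rceil$ heads stated in the introduction.

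An adversary who sees $u$ can do more. If each head attends to a different token, the adversary can control the heads separately and align their errors. The total sensitivity measures how many tokens can be put to separate use in this way. We show that, up to a factor $B^2$ and logarithms, this is all the adversary gains.

### C. Main Theoretical Results

We first show that a layer with fewer than $e^B$ heads may have no redundancy. Deleting all but $m$ of its $H$ equally weighted heads gives error at most $1-m/H$, and nothing does much better.

**Theorem 4 (No small layer below the threshold).** *Let $N=\infty$ and $1\le H\le e^B-1$. There is a layer $F$ with $H$ rank-one heads of weight $1/H$ such that every attention layer $F'$ with $m$ heads satisfies*
$$\sup_\xi\|F(\xi)-F'(\xi)\|\ge\frac1{24}\Big(1-\frac mH\Big).$$
*The matrices of $F'$ may have arbitrary norms and ranks.*

*Proof.* Let $e_0,\dots,e_H$ be orthonormal. Put $A_h=\log(H+1)\,e_he_0^T$, $V_h=e_0e_h^T$ and $x=e_0$. Consider sequences in which $e_h$ has frequency $\mu_h$, for $0\le h\le H$.

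The outputs of both layers are continuous functions of $\mu$ on the simplex. Rational $\mu$ with $\mu_0>0$ are dense, so we may use any $\mu$. With $\varphi(t)=t/(1+t)$,
$$\langle e_0,F\rangle=\frac1H\sum_{h=1}^H\frac{(H+1)\mu_h}{1+H\mu_h}=\frac{H+1}{H^2}\sum_{h=1}^H\varphi(H\mu_h).$$

For $t\in[-1,1]^H$, set $\mu_h=(1+t_h)/(2H)$ and give the remaining mass to $e_0$. The $e_0$-coordinate of a head of $F'$ is a ratio of affine functions of $t$ with a positive denominator. Requiring it to equal its value at $t=0$ is one homogeneous linear equation.

These $m$ equations cut a symmetric polytope out of the cube. A vertex $t$ of this polytope has at least $H-m$ coordinates equal to $\pm1$. The function $\langle e_0,F'\rangle$ takes the same value at $t$, $0$ and $-t$.

On the other hand, $\varphi$ is concave and $\varphi(\tfrac12)-\tfrac12(\varphi(0)+\varphi(1))=\tfrac1{12}$. Hence the value of $\langle e_0,F\rangle$ at $0$ exceeds its average at $\pm t$ by at least $(H-m)/(12H)$. At one of the three points, the error is at least half of this. ∎

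The positive result rests on two lemmas. For $\theta$ uniform on the unit sphere of $\mathbb R^d$, define
$$I_d(B)=\mathbb Ee^{B\theta_1}=\sum_{k\ge0}\frac{B^{2k}}{2^kk!\,d(d+2)\cdots(d+2k-2)},\qquad\kappa_d(B)=\frac{e^B}{I_d(B)} .$$
The series shows that $1\le I_d(B)\le e^{B^2/(2d)}$, that $I_d$ decreases with $d$, and that $I_d=I_{d+2}+\frac BdI_{d+2}'$. Since $I_{d+2}'\le I_{d+2}$, we get
$$e^{B-B^2/(2d)}\le\kappa_d(B)\le e^B,\qquad\kappa_d\le\kappa_{d+1}\le\kappa_{d+2}\le(1+B/d)\,\kappa_d. \tag{1}$$

**Lemma 5 (Total sensitivity).** *Every attention layer satisfies $\tau\le\min\{N,\kappa_{d+1}(B)\}\le e^B$.*

*Proof.* The bound $\tau\le N$ is immediate. Fix an input, and let $h(j)$ attain $s_j=\max_hp_h(j)$. Put $S=\sum_js_j$, $\pi_j=s_j/S$ and $q_j=A_{h(j)}x$. Each $p_{h(i)}$ sums to one, so
$$\frac1S=\sum_{i,j}\pi_i\pi_j\,\frac{p_{h(i)}(j)}{p_{h(j)}(j)} .$$
Apply the inequality of arithmetic and geometric means to the terms $(i,j)$ and $(j,i)$. The normalizers cancel, and
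$$\frac1S\ge\sum_{i,j}\pi_i\pi_j\exp\Big(-\frac12\langle q_i-q_j,\,y_i-y_j\rangle\Big).$$

Let $z_j=(q_j/B+y_j)/2\in\mathbb B$, and let $\hat z_j=(z_j,\sqrt{1-\|z_j\|^2})$, a unit vector in $\mathbb R^{d+1}$. Since $\langle a,b\rangle\le\|(a+b)/2\|^2$,
$$\langle q_i-q_j,y_i-y_j\rangle\le B\|z_i-z_j\|^2\le B\|\hat z_i-\hat z_j\|^2=2B-2B\langle\hat z_i,\hat z_j\rangle .$$
Thus $1/S\ge e^{-B}\iint e^{B\langle z,z'\rangle}d\pi(z)\,d\pi(z')$, where $\pi$ puts mass $\pi_j$ on $\hat z_j$.

Let $\sigma$ be the uniform distribution on that sphere. The kernel $e^{B\langle z,z'\rangle}$ is positive semidefinite, and its integral against $\sigma$ in one variable is the constant $I_{d+1}(B)$. Therefore
$$0\le\iint e^{B\langle z,z'\rangle}\,d(\pi-\sigma)\,d(\pi-\sigma)=\iint e^{B\langle z,z'\rangle}\,d\pi\,d\pi-I_{d+1}(B).$$
It follows that $S\le\kappa_{d+1}(B)$. ∎

**Lemma 6 (Net for one token, after [18]).** *Let $Q_1,\dots,Q_m$ have norm at most $1$ and rank at most $r$, and put $\Gamma=\log(2mr)\log(2m)$. For $0<\eta\le1$, the set $\{(\langle Q_ix,y\rangle)_{i\le m}:x,y\in\mathbb B\}$ has an $\eta$-net in $\ell_\infty$ of size at most $\exp(c\Gamma/\eta^2)$.*

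*Proof.* Let $S_i=\begin{pmatrix}0&Q_i^T\\Q_i&0\end{pmatrix}$ and $v=(x,y)/\sqrt2$, so that $v^TS_iv=\langle Q_ix,y\rangle$. Project onto the span of the ranges of the $S_i$, and add one coordinate on which all $S_i$ vanish. We may then assume that $\|v\|=1$ and that the dimension is $D\le2mr+1$.

For symmetric $X$, put $\rho_X=e^X/\operatorname{tr}e^X$ and $\Phi(X)=\log\operatorname{tr}e^X-v^TXv\ge0$. Start from $X=0$. While some $S\in\{\pm S_i\}$ has $v^TSv-\operatorname{tr}(\rho_XS)>\eta$, replace $X$ by $X+\eta S$.

The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ and Hoeffding's lemma give
$$\log\operatorname{tr}e^{X+\eta S}-\log\operatorname{tr}e^X\le\log\operatorname{tr}(\rho_Xe^{\eta S})\le\eta\operatorname{tr}(\rho_XS)+\eta^2/2 .$$
So each step lowers $\Phi$ by at least $\eta^2/2$, and there are at most $2\eta^{-2}\log D$ steps. The final vector $(\operatorname{tr}\rho_XS_i)_i$ is within $\eta$ of the target. It has at most $(2m+1)^{2\eta^{-2}\log D}$ possible values. ∎

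**Theorem 7 (Coreset of heads).** *Let $F$ have total sensitivity $\tau$, let $\varepsilon,\delta\in(0,1)$, and let*
$$m\ge\frac c{\varepsilon^2}\Big(\tau B^2\log^4\frac{2\tau Br}\varepsilon+\log\frac1\delta\Big)$$
*for a sufficiently large $c$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-coreset.*

*Proof.* Fix the sampled heads and number them $1,\dots,m$. Let $\mathcal F$ be the set in (G4). We prove that
$$\omega(\mathcal F)\le cB\sqrt{\tau m\Gamma}\,\log(2m). \tag{2}$$
We first sort the inputs into classes on which all normalizers are known up to a constant factor, and then bound the width of each class. For an input $\xi$, write
$$Z_i=\frac1n\sum_je^{\langle A_ix,y_j\rangle},\qquad s_j=\max_{i\le m}p_i(j),\qquad S=\sum_js_j\in[1,\tau].$$

**Bound on the number of classes:** We construct a set $\mathcal Z\subset(0,\infty)^m$ with
$$\log|\mathcal Z|\le c\,\tau B^2\Gamma\log(2m) \tag{3}$$
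such that every input has some $\hat Z\in\mathcal Z$ with
$$e^{-3}\le Z_i/\hat Z_i\le e^3\quad\text{for all }i. \tag{4}$$

Fix an input. Draw $k=\lceil12\tau\log(4m)\rceil$ independent indices $J_1,\dots,J_k$, each equal to $j$ with probability $s_j/S$. For each $i$, the variables $Sp_i(J_l)/s_{J_l}$ lie in $[0,\tau]$ and have mean $1$. By Chernoff's bound, their average leaves $[1/2,3/2]$ with probability at most $2e^{-k/(12\tau)}\le1/(2m)$. Hence, for some outcome and all $i$,
$$\frac{Z_i}2\le\frac1k\sum_{l=1}^k\exp\big(t_l+\langle A_ix,y_{J_l}\rangle\big)\le\frac{3Z_i}2,\qquad t_l=\log\frac S{ns_{J_l}} .$$

We have $e^{-2B}\le ns_j\le e^{2B}$ and $1\le S\le e^B$, so $t_l\in[-2B,3B]$. Round each $t_l$ to the nearest integer. Next apply Lemma 6 to the matrices $A_i/B$ with $\eta=1/B$. This replaces each vector $(\langle A_ix,y_{J_l}\rangle)_i$ by one of $\exp(cB^2\Gamma)$ fixed vectors, at $\ell_\infty$-distance at most $1$.

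The two roundings change each sum by a factor of at most $e^{3/2}$. Call the resulting vector $\hat Z$. It satisfies (4), and it has at most $(cB\exp(cB^2\Gamma))^k$ possible values. This proves (3).

**Bound within one class:** Fix $\hat Z$, and let $\mathcal F_{\hat Z}\subset\mathcal F$ come from the inputs that satisfy (4). For such an input and $z\in\mathbb B$, put
$$b_i=Z_i/\hat Z_i,\qquad a_i=b_i\langle z,f_i(\xi)\rangle .$$
The map $(a_i,b_i)\mapsto a_i/b_i$ is $c$-Lipschitz on the convex set $\{|a_i|\le b_i,\ b_i\ge e^{-3}\}$. By (G1),
$$\omega(\mathcal F_{\hat Z})\le c\,\omega(\{a\})+c\,\omega(\{b\}), \tag{5}$$
where $\{a\}$ and $\{b\}$ are the sets of all vectors so obtained.

For $x,y,z\in\mathbb B$, define
$$K(x,y)=\big(e^{\langle A_ix,y\rangle}/\hat Z_i\big)_i,\qquad U(x,y)=\frac{K(x,y)}{\|K(x,y)\|},\qquad v(z,y)=(\langle z,V_iy\rangle)_i .$$
Let $\rho_j=\|K(x,y_j)\|/n$, and write $\circ$ for the entrywise product. Then
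$$b=\sum_j\rho_j\,U(x,y_j),\qquad a=\sum_j\rho_j\,U(x,y_j)\circ v(z,y_j).$$
The $i$th entry of $K(x,y_j)/n$ is $b_ip_i(j)$. By (4) and Cauchy–Schwarz,
$$\sum_j\rho_j\le e^3\sum_j\Big(s_j\sum_ip_i(j)\Big)^{1/2}\le e^3\sqrt{\tau m}. \tag{6}$$

Let $T$ consist of $0$ and all vectors $U(x,y)$ and $U(x,y)\circ v(z,y)$. This subset of the unit ball does not depend on the sequence length. By (6), both $a$ and $b$ lie in $e^3\sqrt{\tau m}\operatorname{conv}T$. Taking a convex hull does not change $\omega$, so (5) gives
$$\omega(\mathcal F_{\hat Z})\le c\sqrt{\tau m}\;\omega(T). \tag{7}$$

**Bound for one token:** Suppose every logit $\langle A_ix,y\rangle$ and every entry of $v$ changes by at most $\eta\le1$. Then $K$ moves by at most $2\eta\|K\|$. Hence $U$ moves by at most $4\eta$, and $U\circ v$ by at most $5\eta$. Lemma 6, applied to the $A_i/B$ and to the $V_i$, gives $\log\mathcal N(T,\eta)\le cB^2\Gamma/\eta^2$. By (G3),
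$$\omega(T)\le cB\sqrt\Gamma\log(2m). \tag{8}$$

**Combining the bounds:** The set $\mathcal F$ is the union of the sets $\mathcal F_{\hat Z}$ and lies in the ball of radius $\sqrt m$. So (G2), (3), (7) and (8) give (2). By (G4), with probability at least $1-\delta$ the error on every input is at most
$$W\left(cB\sqrt{\frac{\tau\log^4(2mr)}m}+\sqrt{\frac{2\log(1/\delta)}m}\right).$$
For the stated $m$, this is at most $\varepsilon W$. ∎

Theorem 7 and Lemma 5 prove the upper bound of Theorem 1.

*Remark.* Suppose $A_h$ also depends on the relative position of the token, with $R$ possible positions, as in rotary encodings. Apply Lemma 6 to each position and take the union of the nets. Lemma 5 is replaced by $\tau\le\min\{N,e^{2B}\}$, which follows from $p_h(j)\le e^{2B}/n$. Then $t_l\in[-2B,4B]$, and Theorem 7 holds with $rR$ in place of $r$.

### D. From Coreset per Layer to Coreset per Transformer

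A transformer maps $X=(X_1,\dots,X_n)\in(\mathbb R^d)^n$, with $n\le N$, through $L$ residual sublayers. Let $\mathrm{LN}:\mathbb R^d\to\mathbb B$ be a Lipschitz normalization map. Sublayer $l$ adds to each $X_t$ the output of a map $F_l$, which is of one of two kinds:

* An attention layer, with $x=\mathrm{LN}(X_t)$ and with $Y$ the normalized tokens visible from position $t$. Any mask shared by the heads is allowed.
* A feed-forward layer $\sum_hw_hv_h\,\mathrm{ReLU}(\langle a_h,x\rangle+b_h)$, with $x=\mathrm{LN}(X_t)$. By rescaling, we take $w_h\ge0$, $\|v_h\|\le1$ and $\|a_h\|+|b_h|\le1$.

Let $W_l$ be the total weight of $F_l$. Let $K_l$ be the Lipschitz constant, in the norm $\max_t\|X_t\|$, of the part of the original network after sublayer $l$.

These constants are bounded independently of $n$. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so a head is $(1+2B)$-Lipschitz. Hence $K_l\le\prod_{k>l}\big(1+(1+2B)\,\mathrm{Lip}(\mathrm{LN})\,W_k\big)$.

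**Corollary 8 (Coreset of a full transformer).** *Let $\varepsilon_1,\dots,\varepsilon_L,\delta\in(0,1)$. Apply Algorithm 1 to each sublayer. For an attention sublayer, take the size from Theorem 7 with parameters $\varepsilon_l$ and $\delta/L$. For a feed-forward sublayer, sample $\lceil c\varepsilon_l^{-2}\log(2L/\delta)\rceil$ neurons. With probability at least $1-\delta$, the outputs of the original and pruned networks differ by at most*
$$\sum_{l=1}^L\varepsilon_lW_lK_l$$
*at every position of every input sequence.*

*Proof.* Consider first a feed-forward sublayer. The sets $\{(\langle z,v_i\rangle)_i:z\in\mathbb B\}$ and $\{(\langle a_i,x\rangle+b_i)_i:x\in\mathbb B\}$ each have width at most $\sqrt m$. The map $(s,t)\mapsto s\,\mathrm{ReLU}(t)$ is $\sqrt2$-Lipschitz on $[-1,1]^2$. So $\omega(\mathcal F)\le2\sqrt{2m}$ by (G1), and (G4) applies.

Together with Theorem 7 and a union bound, this shows that with probability at least $1-\delta$, each sublayer $l$ has error at most $\varepsilon_lW_l$ on all of its inputs.

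Now replace the sublayers one at a time, from first to last. When sublayer $l$ is replaced, the networks before and after the replacement feed it the same sequence, and both continue with the original sublayers. The output therefore changes by at most $\varepsilon_lW_lK_l$. Sum over $l$. ∎

## IV. Optimality

We compare Algorithm 1 first with all other coresets, and then with all other compression methods. Finally, we show that $\tau$ is the right parameter for each individual family of heads.

### A. Comparison with Other Coresets

**Theorem 9.** *Let $N\ge2$, $\varepsilon\le1/48$ and $1/2\le b\le B/2$. There is a layer with rank-one heads for which every $\varepsilon$-coreset has size*
$$\Omega\big(\min\{N,e^{B-b}\}\,b^2/\varepsilon^2\big).$$

*Proof.* Put $G=\min\{N-1,\lfloor e^{B-b}\rfloor\}$ and $k=\lfloor(b/(13\varepsilon))^2\rfloor$, so that $k\ge b^2$. Put $\alpha=\sqrt{1-b/B}\ge1/\sqrt2$ and $\beta=\sqrt{b/B}$.

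Take orthonormal vectors $x$, $e_g$ and $e_{g,i}$, for $g\le G$ and $i\le k$. Head $(g,i)$ has weight $1/(Gk)$ and matrices
$$A_{g,i}=\Big(\frac{\log G}\alpha\,e_g+B\beta\,e_{g,i}\Big)x^T,\qquad V_{g,i}=x\,e_g^T .$$
Since $\log G\le B\alpha^2$, we have $\|A_{g,i}\|\le B$.

For signs $\sigma\in\{\pm1\}^{Gk}$, use the sequence $(y_1,\dots,y_G,x)$ of unit vectors with
$$y_g=\alpha e_g+\frac\beta{\sqrt k}\sum_i\sigma_{g,i}\,e_{g,i}.$$
Head $(g,i)$ has logit $\log G+b\sigma_{g,i}/\sqrt k$ on $y_g$, and logit $0$ on the other $G$ tokens. Its output is $\alpha\,(1+e^{-b\sigma_{g,i}/\sqrt k})^{-1}x$.

Suppose $u$ has at most $Gk/2$ nonzero entries. Then $\Delta=w-u$ has $\|\Delta\|_1\ge1/2$. Let $\sigma$ be the sign vector of $\Delta$. The error vectors at $\sigma$ and $-\sigma$ differ in norm by $\alpha\|\Delta\|_1\tanh(b/(2\sqrt k))$. Since $\tanh t\ge0.9t$ on $[0,1/2]$, one of the two errors exceeds $b/(13\sqrt k)\ge\varepsilon$. ∎

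If $N\le e^{B/2}$, take $b=B/2$ to get the bound $\Omega(M)$. Otherwise take $b=1/2$ to get $\Omega(M/B^2)$, and note that $B\le2\log M$. This completes the proof of Theorem 1. For $N=\infty$, the lower bound is $\Omega(e^B/\varepsilon^2)$.

### B. Comparison with Arbitrary Compression Methods

A *compression scheme with error $\varepsilon$* maps each layer of total weight at most $1$ to a bit string. From that string, a fixed decoder must approximate the layer to within $\varepsilon$ on every input. The decoder is unrestricted.

We need one elementary inequality. If $P$ is a row-stochastic matrix whose diagonal entries are at least $3/4$, then for all real $t_g$,
$$\sum_{g'}\Big|\sum_gP_{gg'}t_g\Big|\ge\sum_g\big(P_{gg}-(1-P_{gg})\big)|t_g|\ge\frac12\sum_g|t_g| . \tag{9}$$

**Theorem 10.** *Let $\Lambda=\lfloor\log_2(1/(B\varepsilon^2))\rfloor$. Suppose $28\le\Lambda\le B^2$, $N\ge4$ and $d_0=d-\Lambda-1\ge1$. On some layer with rank-one heads, every compression scheme with error $\varepsilon$ uses at least*
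$$\min\{N,\kappa_{d_0}(B)\}\cdot2^{\Lambda-c\sqrt\Lambda}$$
*bits.*

*Proof.* Let $k$ be the largest multiple of $4$ with $k+9\sqrt k+6\le\Lambda$. Then $k\ge4$ and $k\ge\Lambda-c\sqrt\Lambda$. Put $B'=B-\sqrt k\ge0$ and $\kappa=\kappa_{d_0}(B')$. Since $I_{d_0}$ is increasing, $\kappa\ge e^{-\sqrt k}\kappa_{d_0}(B)$.

**Separated keys:** Draw $G_0=\lceil\min\{\lfloor N/4\rfloor,\kappa/6\}\rceil$ independent uniform unit vectors $\theta_g\in\mathbb R^{d_0}$. For each $g$,
$$\mathbb E\sum_{g'\ne g}e^{B'(\langle\theta_g,\theta_{g'}\rangle-1)}=\frac{G_0-1}\kappa\le\frac16 .$$
By Markov's inequality, in some outcome at least half of these sums are at most $1/3$. Keep only the corresponding $G\ge G_0/2$ vectors. The row-stochastic matrix $P_{gg'}\propto e^{B'\langle\theta_g,\theta_{g'}\rangle}$ then satisfies the hypothesis of (9).

**The layers:** Fix a unit vector $x$. For $g\le G$ and $h\in\{\pm1\}^k$, let $A_{g,h}=q_{g,h}x^T$, where
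$$q_{g,h}=\sqrt B\,\big(\sqrt{B'}\,\theta_g,\ k^{-1/4}h,\ 0\big)\in\mathbb R^{d_0}\times\mathbb R^k\times\mathbb R .$$
Then $\|q_{g,h}\|=B$. Every head has the value matrix that maps a token to its last coordinate times $x$.

For real coefficients $\sigma_g(h)$, let $F_\sigma=\sum_{g,h}\sigma_g(h)f_{g,h}$. After the signs are moved into the value matrices, this is a layer of total weight $\|\sigma\|_1$.

**The inputs:** Given $a\in\{\pm1\}^k$ and $\ell\in\{\pm1\}^G$, use four tokens for each $g$. They are the two tokens
$$B^{-1/2}\big(\sqrt{B'}\theta_g,\ \pm k^{-1/4}a,\ 0\big)$$
and two copies of
$$B^{-1/2}\big(\sqrt{B'}\theta_g,\ 0,\ \ell_g\big).$$
All of them lie in $\mathbb B$, and there are $4G\le N$ in total.

The logits of head $(g,h)$ on group $g'$ are $B'\langle\theta_g,\theta_{g'}\rangle+t\langle h,a\rangle/\sqrt k$, for $t=1,-1,0,0$. So the softmax factorizes. With $\psi(s)=1/(1+\cosh s)$,
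$$\langle x,F_\sigma\rangle=\frac1{\sqrt B}\sum_{g'}\ell_{g'}\sum_gP_{gg'}(\Psi\sigma_g)(a),\qquad(\Psi\sigma_g)(a)=\sum_h\psi\Big(\frac{\langle h,a\rangle}{\sqrt k}\Big)\sigma_g(h).$$
Choose $\ell$ optimally, apply (9), and average over $a$. This gives
$$\sup_\xi\|F_\sigma(\xi)\|\ge\frac1{2\sqrt B}\sum_g2^{-k}\|\Psi\sigma_g\|_1 . \tag{10}$$

**Bound on an eigenvalue:** Let $E$ be the span of the characters of degree $k/2$ on $\{\pm1\}^k$. The convolution $\Psi$ acts on $E$ as the scalar $2^k\lambda$, where
$$\lambda=\mathbb E_h\Big[\psi\Big(\sum_ih_i/\sqrt k\Big)\,h_1\cdots h_{k/2}\Big].$$
The function $\psi/2$ is the logistic density, whose characteristic function is $\pi t/\sinh\pi t$. Hence $\psi(s)=\int_{\mathbb R}\frac t{\sinh\pi t}e^{its}\,dt$. Taking the expectation inside the integral gives
$$|\lambda|=2^{-k/2}\int_{\mathbb R}\frac t{\sinh\pi t}\,\sin^{k/2}\Big(\frac{2t}{\sqrt k}\Big)\,dt .$$

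The integrand is nonnegative because $k/2$ is even. Restrict it to $[\pi\sqrt k/4-1/2,\ \pi\sqrt k/4]$. There $t\ge1$, so $t/\sinh\pi t\ge2e^{-\pi^2\sqrt k/4}$. The sine factor is at least $(1-\frac1{2k})^{k/2}\ge3/4$. By the choice of $k$,
$$|\lambda|\ge2^{-k/2}e^{-3\sqrt k}>8\cdot2^{-\Lambda/2}\ge8\sqrt B\,\varepsilon .$$
By (10), every nonzero $\sigma\in E^G$ satisfies $\sup_\xi\|F_\sigma(\xi)\|>4\varepsilon\|\sigma\|_1$.

**Counting:** The space $E^G$ has dimension $D=G\binom k{k/2}\ge G2^k/(k+1)$. By comparing volumes, its $\ell_1$ unit ball contains $2^D$ points at pairwise distances at least $1/2$. Since $F_\sigma$ is linear in $\sigma$, the corresponding layers are pairwise more than $2\varepsilon$ apart. They need distinct strings, so one string has at least $D$ bits. Substituting the bounds on $G$ and $k$ proves the theorem. ∎

A retained head can be stored to accuracy $\varepsilon$ in $O(d^2\log(dB/\varepsilon))$ bits, by rounding its entries. Comparing Theorems 7 and 10 therefore gives two conclusions.

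* **Dependence on the error.** For $d=\lceil2B^2\rceil+1$, (1) gives $\kappa_{d_0}(B)\ge e^{B-1/2}$. In the range of Theorem 10, the optimal number of bits is thus $\min\{N,e^B\}/\varepsilon^2$, up to factors $\mathrm{poly}(B)\,e^{O(\sqrt{\log(1/\varepsilon)})}$. Algorithm 1 attains this.
* **Dependence on the dimension.** For every $d\ge30$ and $B\ge6$, take $\varepsilon=2^{-14}/\sqrt B$. By (1), the optimal number of bits is $\min\{N,\kappa_d(B)\}$, up to factors polynomial in $B$ and $d$.

### C. Optimality for Every Family of Heads

**Proposition 11.** *Let $N=\infty$, and let $A_1,\dots,A_H$ have total sensitivity $\tau$. Pad them with one zero row and column. Some $G\ge\tau/200$ of them, with rank-one value matrices and weights $1/G$, form a layer for which every reweighting of $m$ heads has error at least $(1-m/G)/(2\sqrt B)$.*

*Proof.* Use the notation of Lemma 5 for an input with $S\ge\tau/2$. Draw $\lceil S/50\rceil$ independent indices $J_g$ from $\pi$, and give the token $y_{J_g}$ weight $1/s_{J_g}$.

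Up to normalization, head $h(J_g)$ gives token $g'$ the score $p_{h(J_g)}(J_{g'})/s_{J_{g'}}$. This score is $1$ for $g'=g$ and has mean $1/S$ otherwise. By Markov's inequality, in some outcome at least half of the indices $g$ have total score at most $1/25$ on the other tokens. Keep only these $G$ indices.

Replace token $g$ by $((1-1/B)y_{J_g},\ \ell_g/\sqrt B)$ with $\ell_g=\pm1$. It stays in the unit ball, and each logit changes by at most $1$. Since $e^2/25<1/3$, we can approximate the weights by multiplicities so that head $h(J_g)$ puts at least $3/4$ of its attention on group $g$. In particular, these heads are distinct.

Let every head read the last coordinate and write it to a common unit vector. By (9), for any $u$ some choice of $\ell$ gives error at least $\|w-u\|_1/(2\sqrt B)$. If $u$ has $m$ nonzero entries, then $\|w-u\|_1\ge1-m/G$. ∎

## V. Conclusion

The coreset approach of [1] extends to transformers, for sequences of any length and for networks of any depth. The optimal number of heads in a layer is $B^2\min\{N,e^B\}/\varepsilon^2$ up to logarithmic factors, and no compression format removes the exponential.

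Cohen [10] found that the closely related product of query and key radii exceeds $24$ in every head of two current language models. At such scales, practical layers lie far below the threshold of Theorem 4. A worst-case guarantee for pruning their heads must therefore use more than bounds on the norms of their weights.

Three gaps remain: the logarithmic factors in Theorem 1, the exact exponent under rotary encodings, and the dependence on depth in Corollary 8, which we have not shown to be optimal.
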